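# A Little Mixing Goes a Long Way: A Short Proof for Entropic Online Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Online Sampling (EOS) sets the temperature of a language model by solving a cross-entropy budget equation on the token distributions seen so far. Sima, Papagiannis, Grama and Szpankowski proved that, over $n$ tokens, both its entropy loss and its budget violation are $O(R\log n)$, where $R$ measures how unevenly the offline optimum spends the budget. We give a short, self-contained proof under the same hypotheses. The online distribution at time $t$ is a mixture in which the offline optimum has weight $1-O(R/t)$, so both bounds follow from concavity. The argument uses no Taylor expansion, no burn-in period and no bound on the temperature, and it gives an explicit constant. We also give a short proof of the companion $\Omega(R)$ lower bound.

## 1. Introduction

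A language model should produce text that is varied and yet plausible. Sima et al. (2026a) express this goal as an optimization problem: maximize the total entropy of the sampling distributions, subject to one budget on their total cross-entropy against the model. If all token distributions are known in advance, a single temperature is optimal. If they arrive one at a time, that temperature must be estimated, and EOS estimates it by solving the offline problem on each prefix.

Their main theorem (Theorem 3.5 there) says that EOS loses $O(R\log n)$ entropy and exceeds the budget by $O(R\log n)$. The difficulty is that the variance hypothesis holds only *at* the optimal inverse temperature $\lambda^*$, while the estimate $\lambda_t$ may be far from $\lambda^*$.

The original proof is therefore local. It expands the budget equation around $\lambda^*$, bounds the remainder by a third moment, and obtains $|\lambda_t-\lambda^*|=O(R/t)$ after a burn-in period. Two more expansions carry this estimate over to entropy and cross-entropy. The burn-in rounds are treated separately, and an auxiliary lemma bounds the inverse temperature.

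**Our Contributions.** We do not estimate $|\lambda_t-\lambda^*|$. With $L$ a bound on the negative log-probabilities, we work with

$$\varepsilon_t=1-e^{-L|\lambda_t-\lambda^*|}.$$

This number arises in two ways. Integrating the slope of the budget equation produces it and shows that it is $O(R/t)$ in every round. It is also a mixture weight: the online distribution is $1-\varepsilon_t$ times the offline one, plus $\varepsilon_t$ times some other distribution. Round $t$ therefore costs at most $L\varepsilon_t$, in entropy and in budget.

Both facts come from one pointwise inequality (Lemma 3.1), and together they prove the main theorem (Theorem 3.4 below). Sima et al. pair that theorem with a lower bound, which we reprove by an independent argument (Theorem 3.3).

**Relevant Literature.** The problem, the algorithm and both bounds are due to Sima et al. (2026a), as is the plan of summing a per-round error of order $R/t$. Re-solving for a dual price on each prefix is familiar from online linear programming (Agrawal et al., 2014; Li & Ye, 2022).

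A later version (Sima et al., 2026b, Theorem 5) clips $\lambda_t$ to an interval $[0,\Lambda]$. It assumes strict feasibility on every prefix, invokes a bounded-multiplier lemma, and has a constant depending on $\Lambda$. (This description rests on its main text; we have not examined its appendix.) Our proof covers that version too, without these ingredients. For a two-parameter extension, Papagiannis et al. (2026, Theorem 2) bound the parameter error by $R/(ct)$. They assume curvature averaged over the segment from the estimate to the optimum, which removes the difficulty described above.

Our tools are standard. The exponential lower bound on the variance of a tilted distribution, and its integration, belong to the theory of generalized self-concordance (Bach, 2010; Sun & Tran-Dinh, 2019). Cohen et al. (2026, Lemma 9) use that bound for tilted language models. Turning a pointwise lower bound into a mixture is Doeblin's device, which also underlies separation distance (Aldous & Diaconis, 1987). What we add is the observation that the integral and the mixture weight are the same number, so that EOS needs no local analysis.

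For the lower bound we keep the two instances of Sima et al. (2026a), adjusted for rounding. We analyze them with the Pythagorean identity for relative entropy (Csiszár, 1975) and a two-point argument in the style of Le Cam.

## 2. Problem Setup

Logarithms are natural unless a base is shown; a change of base affects only constants. Let $\mathcal W$ be a finite alphabet, let $\gamma>0$, and let $p_1,\dots,p_n$ be arbitrary distributions on $\mathcal W$ with $p_t(w)\ge\rho>0$. Put

$$\ell_t(w)=\log\frac1{p_t(w)},\qquad L=\log\frac1\rho .$$

Since $\rho|\mathcal W|\le1$, every distribution $q$ on $\mathcal W$ satisfies

$$0\le H(q)\le L,\qquad 0\le \mathbb E_q[\ell_t]\le L. \tag{1}$$

The task is to maximize $\sum_t H(q_t)$ subject to the budget $\sum_t\mathbb E_{q_t}[\ell_t]\le\gamma n$. An *online* algorithm chooses $q_t$ as a function of $p_1,\dots,p_t$.

For real $\lambda$, define the tempered distributions and the unspent budget at time $t$ by

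$$q_t^\lambda(w)=\frac{e^{-\lambda\ell_t(w)}}{\sum_{w'}e^{-\lambda\ell_t(w')}},\qquad G_t(\lambda)=\gamma t-\sum_{i=1}^t\mathbb E_{q_i^\lambda}[\ell_i].$$

The derivative of $q_i^\lambda(w)$ in $\lambda$ is $q_i^\lambda(w)\big(\mathbb E_{q_i^\lambda}[\ell_i]-\ell_i(w)\big)$. Hence

$$G_t'(\lambda)=\sum_{i=1}^t\operatorname{Var}_{q_i^\lambda}[\ell_i]\ge0. \tag{2}$$

As in Sima et al. (2026a), let $\lambda^*\ge0$ solve $G_n(\lambda^*)=0$. The offline optimum is $Q_t=q_t^{\lambda^*}$ (see Lemma 3.2), and its *drift* is

$$R=\max_{t\in[n]}R_t,\qquad\text{where } R_t=|G_t(\lambda^*)|.$$

Note that $R_n=0$. We measure a sequence $q=(q_1,\dots,q_n)$ by

$$\operatorname{Loss}(q)=\sum_{t=1}^n\big(H(Q_t)-H(q_t)\big),$$

$$\operatorname{Excess}(q)=\sum_{t=1}^n\mathbb E_{q_t}[\ell_t]-\gamma n=\sum_{t=1}^n\big(\mathbb E_{q_t}[\ell_t]-\mathbb E_{Q_t}[\ell_t]\big).$$

## 3. Main Results

We begin with two elementary lemmas. The upper bound uses only the first, and the lower bound only the second.

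### 3.1. Preliminary Results

**Lemma 3.1.** *For all real $\lambda$, all $t\in[n]$ and all $w\in\mathcal W$,*

$$q_t^\lambda(w)\ge e^{-L|\lambda-\lambda^*|}\,Q_t(w), \tag{3}$$

$$G_t'(\lambda)\ge e^{-L|\lambda-\lambda^*|}\,G_t'(\lambda^*). \tag{4}$$

*Proof.* Since $\ell_t$ takes values in $[0,L]$,

$$\frac{Q_t(w)}{q_t^\lambda(w)}=\sum_{w'}Q_t(w')\,e^{(\lambda-\lambda^*)(\ell_t(w)-\ell_t(w'))}\le e^{L|\lambda-\lambda^*|},$$

which is (3). Because $\operatorname{Var}_q[\ell]=\min_a\sum_wq(w)(\ell(w)-a)^2$, inequality (3) passes to each variance in (2). This gives (4). □

The second lemma expresses the entropy loss through the relative entropy $D$.

**Lemma 3.2.** *If $\operatorname{Excess}(q)\le0$, then $\operatorname{Loss}(q)\ge\sum_{t}D(q_t\|Q_t)$. In particular, $(Q_t)$ is the offline optimum.*

*Proof.* The function $-\log Q_t$ equals $\lambda^*\ell_t$ plus a constant, so

$$D(q_t\|Q_t)=H(Q_t)-H(q_t)+\lambda^*\big(\mathbb E_{q_t}[\ell_t]-\mathbb E_{Q_t}[\ell_t]\big).$$

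Sum over $t$ and use $\lambda^*\ge0$. □

### 3.2. Guarantees for the Online Algorithm

We first state the lower bound, which is Theorem 3.4 of Sima et al. (2026a).

**Theorem 3.3** (Lower Bound). *Suppose that $\log|\mathcal W|\ge4\gamma/3$ and $\gamma/3\le R\le\gamma n/6$, and put $b=\log\frac{|\mathcal W|-1}{1-e^{-\gamma/3}}$. There are two sequences $(p_t)$, each with drift exactly $R$ and with a floor $\rho>0$ depending only on $\gamma$ and $|\mathcal W|$, for which the following holds. Every online algorithm that meets the budget on both sequences has, on at least one of them,*

$$\operatorname{Loss}\ge\frac{3\gamma}{16b^2}\,R.$$

The condition $R\ge\gamma/3$ is implicit in the original, whose construction has a block of $3R/\gamma$ rounds. The original's other condition on $|\mathcal W|$ is not needed.

*Sketch of the proof.* The two sequences agree for $\Omega(R)$ rounds, but their offline optima are a constant distance apart in each of those rounds. An online algorithm cannot be close to both, and Lemma 3.2 converts this distance into loss. The complete proof is in Appendix A. □

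We now turn to the algorithm and to the main theorem, which is Theorem 3.5 of Sima et al. (2026a).

> **Algorithm 1** (EOS; Sima et al., 2026a).
> For $t=1,\dots,n$: observe $p_t$, solve $G_t(\lambda_t)=0$, and output $q_t^{on}=q_t^{\lambda_t}$.

**Theorem 3.4** (Upper Bound). *Suppose that, for some $c>0$,*

$$\sum_{i=1}^t\operatorname{Var}_{Q_i}[\ell_i]\ge ct\qquad\text{for all }t\in[n]. \tag{5}$$

*Then the output of Algorithm 1 satisfies*

$$\max\big\{\operatorname{Loss}(q^{on}),\ \operatorname{Excess}(q^{on})\big\}\ \le\ \frac{L^2}{c}\sum_{t=1}^{n-1}\frac{R_t}{t}\ \le\ \frac{L^2}{c}\,R\log_2 n.$$

*Proof.* Put $\varepsilon_t=1-e^{-L|\lambda_t-\lambda^*|}$. Hypothesis (5) says that $G_t'(\lambda^*)\ge ct$. Integrating (4) between $\lambda^*$ and $\lambda_t$ gives

$$R_t=|G_t(\lambda_t)-G_t(\lambda^*)|\ \ge\ ct\int_0^{|\lambda_t-\lambda^*|}e^{-Ls}\,ds=\frac{ct}{L}\,\varepsilon_t. \tag{6}$$

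By (3), the function $q_t^{on}-(1-\varepsilon_t)Q_t$ is nonnegative, and its total mass is $\varepsilon_t$. Hence

$$q_t^{on}=(1-\varepsilon_t)\,Q_t+\varepsilon_t\,r_t$$

for some distribution $r_t$. Concavity of entropy, linearity of expectation and (1) now give

$$H(Q_t)-H(q_t^{on})\le\varepsilon_t\big(H(Q_t)-H(r_t)\big)\le L\varepsilon_t,$$

$$\mathbb E_{q_t^{on}}[\ell_t]-\mathbb E_{Q_t}[\ell_t]=\varepsilon_t\big(\mathbb E_{r_t}[\ell_t]-\mathbb E_{Q_t}[\ell_t]\big)\le L\varepsilon_t.$$

By (6), $L\varepsilon_t\le L^2R_t/(ct)$. Sum over $t$, using $R_n=0$ and $1/t\le\log_2(1+1/t)$. □

*Remark 3.5.* The bounds on Loss and Excess are inequalities (16) and (17) of Sima et al. (2026a). As printed, (17) has the offline distribution on its left side, which makes that side zero. We have proved the intended inequality, with $q_t^{on}$, as it appears in their Appendix C.

*Remark 3.6.* The original theorem presumes that each root $\lambda_t$ exists. Our proof needs only the inequality $|G_t(\lambda_t)-G_t(\lambda^*)|\le R_t$ in (6), and this holds whenever $G_t(\lambda_t)$ lies between $0$ and $G_t(\lambda^*)$. Since $G_t$ is monotone, the clipped rule of Sima et al. (2026b) has this property for every cap $\Lambda\ge\lambda^*$. Theorem 3.4 therefore holds for that rule with the same constant, whether or not the roots exist.

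## Concluding Remarks

In every round, EOS can be viewed as drawing from the offline optimum, except with probability at most $LR_t/(ct)$. The $O(R\log n)$ guarantee is $L$ times the sum of these probabilities. The last step used only that entropy is concave and bounded, so the same argument controls the loss, relative to $Q_t$, in any bounded concave measure of diversity.

## Impact Statement

This work simplifies the analysis of an existing decoding method and introduces no new system or data.

## References

Agrawal, S., Wang, Z., and Ye, Y. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4):876–890, 2014.

Aldous, D. and Diaconis, P. Strong uniform times and finite random walks. *Advances in Applied Mathematics*, 8(1):69–97, 1987.

Bach, F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

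Cohen, O. I., Shani, L., Rosenberg, A., Samanta, A., Wagner, T., and Efroni, Y. Frustratingly simple black-box adaptation of language models via logit bias. arXiv:2607.22837, 2026.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

Li, X. and Ye, Y. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research*, 70(5), 2022. arXiv:1909.05499.

Papagiannis, N., Grama, A., and Szpankowski, W. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.

Sima, J., Papagiannis, N., Grama, A., and Szpankowski, W. All repetition and no creativity makes GenAI a dull boy. Preprint, January 2026a.

Sima, J., Papagiannis, N., Grama, A., and Szpankowski, W. Information-theoretic foundations of online temperature sampling. arXiv:2610.15043, 2026b.

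Sun, T. and Tran-Dinh, Q. Generalized self-concordant functions: A recipe for Newton-type methods. *Mathematical Programming*, 178:145–213, 2019.

## A. Proof of the Lower Bound Theorem 3.3

We use Pinsker's inequality (Cover & Thomas, 2006): $D(q\|q')\ge2\,\mathrm{TV}(q,q')^2$, where $\mathrm{TV}(q,q')=\frac12\sum_w|q(w)-q'(w)|$.

**Attainable costs.** Let $M=|\mathcal W|$. For $x\in[1/M,1)$, let $d_x$ put mass $x$ on one fixed token and spread the rest evenly over the others. Let $C(\lambda,x)$ be the *cost* of $d_x$ at $\lambda$, that is, the mean of $-\log d_x$ under the distribution proportional to $d_x^\lambda$.

The function $C$ is continuous. By (2) it is nonincreasing in $\lambda$, and strictly decreasing when $x>1/M$. Put $x_0=e^{-\gamma/3}>1/M$ and $I=(\gamma/3,\,4\gamma/3]$. The intermediate value theorem gives two facts.

1. Every value in $I$ equals $C(\lambda,x_0)$ for some $\lambda>0$. Indeed, $C(0,x_0)>\log M\ge4\gamma/3$ by strict convexity of $-\log$, and $C(\lambda,x_0)\to\gamma/3$ as $\lambda\to\infty$.
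2. For each $\lambda>0$, every value in $I$ equals $C(\lambda,x)$ for some $x$. Indeed, $C(\lambda,1/M)=\log M$, and $C(\lambda,x)\to0$ as $x\to1$, because $y^\lambda\log y\to0$ as $y\to0$.

**The two sequences.** Let $u=3R/\gamma\in[1,n/2]$, $j=\lfloor u\rfloor$ and $k=\lceil u\rceil$. Then $j+k\le n$ and $u/2<j\le u\le k<2u$. The numbers

$$a_+=\gamma+R/k,\qquad a_-=\gamma-R/j$$

therefore lie in $I$ and satisfy $a_+-a_-\ge\gamma/2$. By fact 1, choose $\lambda_\pm>0$ with $C(\lambda_\pm,x_0)=a_\pm$. By fact 2, we can build the following sequences of distributions $d_x$.

- Sequence $+$ starts with $k$ copies of $d_{x_0}$. It continues with $j$ rounds of cost $a_-$ and then with rounds of cost $\gamma$. All costs are taken at $\lambda_+$.
- Sequence $-$ starts with $j$ copies of $d_{x_0}$. It continues with $k$ rounds of cost $a_+$ and then with rounds of cost $\gamma$. All costs are taken at $\lambda_-$.

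In sequence $\pm$, the quantity $|G_t(\lambda_\pm)|$ rises to $R$ over the first block, returns to $0$ over the second, and stays there. So $\lambda^*=\lambda_\pm$, and the drift is exactly $R$.

To check the floor, let $\lambda_0>0$ solve $C(\lambda_0,x_0)=4\gamma/3$. Then $\lambda_0\le\lambda_\pm$, so every $x$ used above has $C(\lambda_0,x)>\gamma/3$. Since $C(\lambda_0,x)\to0$ as $x\to1$, this bounds $1-x$ below by a positive number depending only on $\gamma$ and $M$.

**The loss.** The sequences agree in their first $j$ rounds, so the algorithm outputs the same $q_1,\dots,q_j$ on both. In these rounds the offline optima are the distributions $U_\pm\propto d_{x_0}^{\lambda_\pm}$. The function $-\log d_{x_0}$ takes values in $[0,b]$ and has mean $a_\pm$ under $U_\pm$. Hence $\mathrm{TV}(U_+,U_-)\ge\gamma/(2b)$.

Lemma 3.2, Pinsker's inequality and the triangle inequality now give

$$
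\begin{aligned}
\operatorname{Loss}_++\operatorname{Loss}_-&\ge2\sum_{t=1}^j\big(\mathrm{TV}(q_t,U_+)^2+\mathrm{TV}(q_t,U_-)^2\big)\\
&\ge j\,\mathrm{TV}(U_+,U_-)^2\ \ge\ \frac{3R}{2\gamma}\cdot\frac{\gamma^2}{4b^2}=\frac{3\gamma R}{8b^2}.
\end{aligned}
$$

One of the two losses is at least half of this. □
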